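# A pigeonhole proof of the convergence of state merging algorithms for DFA inference

Claude

*Autonomous unpublished manuscript*

**Keywords:** Grammatical inference, DFA, Identification in the limit, RPNI, EDSM

**Abstract.** We give a short, elementary proof of Vilar's theorem that state merging identifies DFAs in the limit for every fixed order of the merges. The pigeonhole principle shows that a merge is available near the initial state until the hypothesis is as small as the target. The same argument yields Vilar's criterion for data-dependent algorithms. We also give a complete proof that EDSM fails to identify DFAs in the limit, closing a gap in the published argument.

## 1. Introduction

State merging algorithms infer a deterministic finite automaton (DFA) from labelled strings. They store the strings in a tree and then identify states for as long as the labels allow it. The family originates in the works of Lang [1] and of Oncina and García [2], whose algorithm is known as RPNI. It also includes the EDSM and Blue Fringe algorithms of [3]. The basic requirement for such a method is *identification in the limit* [4]: as the data grow, the answer must eventually be correct and remain so.

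Whether this happens depends on how the merges are selected. De la Higuera et al. [5] established convergence in a framework that lets the data guide the selection, and García et al. [6] studied merges made in an arbitrary order. In these works, the candidates come from a consolidated part of the automaton, which grows from the initial state, and from its boundary.

Vilar [7] removed this restriction. He proved that the pairs of states can be tried in *any* order fixed in advance [7, Theorem 12], and he gave a separate criterion for orders that depend on the data [7, Theorem 14]. His proofs use Category Theory to compare a run of the algorithm with a sequence of merges of an infinite tree.

### 1.1. An example with an unusual order

Take as target the strings of even length over $\{a\}$, and suppose that the labels of $\lambda,a,\dots,a^5$ are known, with $\lambda$ denoting the empty string. The tree is a path with states $0,\dots,5$. Let the order begin with

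$$(a^4,a^5),\quad (a^3,a^5),\quad (\lambda,a),\quad (\lambda,a^2).$$

The first and third pairs are refused because their labels differ. The second merges states 3 and 5. The fourth merges states 0 and 2 and leaves the minimal DFA. Had $a^4$ been missing from the sample, the first pair would have been merged, and the error could not have been undone.

Note that states 0 and 2 can be merged from the start, and no correct merge takes this possibility away. Therefore, however large the sample is, the algorithm does not read beyond the fourth pair while those states are apart. The sample has to protect only those four pairs.

### 1.2. Why counting is enough

The example is typical. Suppose that the target has $n$ states and that no error has been made. A hypothesis with more than $n$ states has $n+1$ of them within distance $n$ of the initial state, and two of these correspond to the same state of the target. This confines the algorithm to a finite initial part of its order, where finitely many strings prevent all errors. Once the hypothesis has at most $n$ states, it is one of finitely many automata, and finitely many further strings exclude the wrong ones.

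The proof in [7] relies on the decomposition of merges (Theorem 4 there), their commutation (Theorem 5), the minimization of the infinite tree in finitely many merges (Lemma 6), and the properties of a sampling functor (Lemma 7 to Corollary 11). It then builds a sample by simulating the algorithm recursively. We need none of these steps, because we never have to know which sequence of merges takes place.

### 1.3. Aim of the paper

Our aim is to turn this argument into a full proof of Vilar's theorem, stated below as Theorem 4. The only result we assume is the Myhill–Nerode theorem.

Several ingredients are known. Blocking a wrong merge with a distinguishing suffix goes back at least to [2], and doing so for a finite set of candidates is the idea of [7, Theorem 14]. Bounding the consolidated part by the size of the target is familiar from the setting of [5,6]. Discarding finitely many small hypotheses is the argument behind Gold's identification by enumeration [4]. Our contribution is to observe that counting bounds the candidates of an arbitrary fixed order, so one short argument covers both of Vilar's convergence theorems.

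The proof is complete at the end of Section 4.4. Sections 4.5 and 4.6 deal with data-dependent algorithms and EDSM.

## 2. Basic concepts

In this section, we fix the notation. The alphabet $\Sigma$ is finite, and a language is regarded as a function $L:\Sigma^*\to\{0,1\}$.

### 2.1. Partial automata

An *automaton* $A(Q,\Sigma,\delta,q_0,F)$ has a partial transition function $\delta_a$ from $Q$ to $Q$ for each $a\in\Sigma$, and a partial function $F$ from $Q$ to $\{0,1\}$ that gives the *labels* of the states. A string *reaches* $p$ if its path from $q_0$ exists and ends in $p$. Unless we say otherwise, $Q$ is finite and every state is reached by some string. The *depth* of a state is the length of a shortest string that reaches it.

We write $L(A)(w)$ for the label of the state reached by $w$, with $L(A)(w)=\perp$ if the state or its label does not exist. The automaton *recognizes* $L$ if $L(A)=L$. In that case, all its transitions and labels are defined.

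By the Myhill–Nerode theorem [8], every regular language $L$ is recognized by an automaton $\mathtt{Min}(L)$ with two properties:

- If $u$ and $v$ reach different states of $\mathtt{Min}(L)$, then $L(ux)\ne L(vx)$ for some string $x$.
- An automaton that recognizes $L$ and has no more states than $\mathtt{Min}(L)$ is isomorphic to it.

### 2.2. Morphisms

A *morphism* $h:A\to B$ is a function from the states of $A$ to those of $B$ that preserves the initial state and every transition and label defined in $A$. By induction on $w$, if $w$ reaches $p$ in $A$, then it reaches $h(p)$ in $B$. Consequently,

$$L(B)(w)=L(A)(w)\quad\text{whenever } L(A)(w)\neq\perp. \tag{1}$$

## 3. Merges

A *congruence* of $A$ is an equivalence relation on its states such that $p\sim q$ implies $\delta_a(p)\sim\delta_a(q)$ whenever both are defined. Intersections of congruences are congruences, so there is a least congruence relating two given states $p\neq q$.

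We say that $p$ and $q$ *can be merged* if no class of this congruence contains two states with opposite labels. Then $\mathtt{merge}(A,p,q)$ is the quotient automaton, in which each class inherits the transitions and labels of its members. This is the usual merge followed by the folding that restores determinism, called a direct merge in [7]. It reduces the number of states, and the quotient map is a morphism.

We need a single property of this operation.

**Lemma 1.** *Let $h:A\to B$ be a morphism and let $p\ne q$ satisfy $h(p)=h(q)$. Then $p$ and $q$ can be merged, and there is a morphism from $\mathtt{merge}(A,p,q)$ to $B$.*

**Proof.** Having the same image under $h$ is a congruence that relates $p$ and $q$. Therefore $h$ is constant on the classes of the least such congruence. As $h$ preserves labels, no class contains opposite labels. The function induced by $h$ on the classes is a morphism because every transition and label of the quotient comes from one of $A$. □

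## 4. Samples and convergence

In this section, $L$ is a regular language and $n$ is the number of states of $\mathtt{Min}(L)$.

A *sample* of $L$ is a finite set $X\subseteq\Sigma^*$ together with the values of $L$ on it. We refer to it simply as $X$. An automaton $A$ is *compatible* with $X$ if $L(A)(w)=L(w)$ for all $w\in X$. A *presentation* is a sequence of samples $X_1\subseteq X_2\subseteq\cdots$ whose union is $\Sigma^*$. An algorithm *identifies DFAs in the limit* if, for every regular $L$ and every presentation of it, the output on $X_i$ recognizes $L$ for all but finitely many $i$.

We say that a property holds *for all large samples* if there is a finite set $C$ such that it holds for every sample $X\supseteq C$. Finitely many such properties hold simultaneously for all large samples, as we can take the union of their sets. Every presentation eventually contains $C$, so an algorithm that is correct for all large samples of each regular language identifies DFAs in the limit. The set $C$ is then called a *characteristic set*.

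### 4.1. The PTA and the generic algorithm

The *prefix tree acceptor* $\mathtt{PTA}(X)$ has as its set of states $\hat X$, formed by $\lambda$ and the prefixes of the strings in $X$. Its initial state is $\lambda$, and $\delta_a(w)=wa$ whenever $wa\in\hat X$. Each $w\in X$ has the label $L(w)$, and the other states have none.

The algorithms of [7] differ only in a function `chooseMerge`, which selects two states that can be merged.

**Algorithm 1:** Inference by state merging.

```
A ← PTA(X)
while some two states of A can be merged do
    (p, q) ← chooseMerge(A)
    A ← merge(A, p, q)
end
return A
```

The loop ends because the number of states decreases. By (1), every automaton in the run is compatible with $X$.

### 4.2. The sound part of the search space

Call an automaton *sound* if it has a morphism to $\mathtt{Min}(L)$. The PTA is sound: send each string to the state that it reaches in $\mathtt{Min}(L)$. The following lemma is the counting step of Section 1.2.

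**Lemma 2.** *A sound automaton with more than $n$ states has two states of depth at most $n$ that can be merged.*

**Proof.** There are at least $n+1$ states of depth at most $n$. This is clear if no state is deeper. Otherwise, take the first $n+1$ states on a shortest path to a deeper one. Two of these states have the same image in $\mathtt{Min}(L)$, and Lemma 1 applies. □

### 4.3. A condition for convergence

We now show that an algorithm converges if it works at bounded depth while its hypothesis is sound and too large.

**Theorem 3.** *Suppose that there is a number $k$ such that, for all large samples of $L$, whenever Algorithm 1 calls* `chooseMerge` *on a sound automaton with more than $n$ states, both states returned have depth at most $k$. Then the output is isomorphic to $\mathtt{Min}(L)$ for all large samples.*

**Proof.** All large samples $X$ satisfy the bound in the hypothesis and the following two conditions:

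1. For every two strings $u,v$ of length at most $k$ that reach different states of $\mathtt{Min}(L)$, there are strings $ux,vx\in X$ with $L(ux)\ne L(vx)$.
2. Every automaton with at most $n$ states that is compatible with $X$ recognizes $L$.

The first requires two strings for each of finitely many pairs. For the second, there are finitely many automata with at most $n$ states up to isomorphism, and each one that does not recognize $L$ is excluded by one string.

Consider the run on such a sample. Suppose that the current automaton $A$ has more than $n$ states and a morphism $h$ to $\mathtt{Min}(L)$. By Lemma 2, the loop continues. The chosen states $p$ and $q$ are reached by strings $u$ and $v$ of length at most $k$. After the merge, $u$ and $v$ reach the same state of an automaton compatible with $X$. By condition 1, they must also reach the same state of $\mathtt{Min}(L)$. Thus $h(p)=h(q)$, and the new automaton is sound by Lemma 1.

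Since the PTA is sound, the algorithm cannot stop with more than $n$ states. By condition 2, its output recognizes $L$, and so it is isomorphic to $\mathtt{Min}(L)$. □

### 4.4. Data-independent algorithms

Let $P=\{(v_i,w_i)\}_{i=1}^\infty$ be a sequence in which every two different strings appear as a pair, in one order or the other. Nothing else is assumed about $P$.

**Algorithm 2:** The function `chooseMerge` defined by $P$.

```
for i = 1, 2, ... do
    if v_i and w_i reach different states p and q of A
       that can be merged then
        return (p, q)
    end
end
```

Since every state is reachable, this search succeeds whenever a merge is possible. We can now prove the main result.

**Theorem 4** ([7, Theorem 12])**.** *For every $P$, Algorithm 1 with Algorithm 2 as* `chooseMerge` *identifies DFAs in the limit. Moreover, its output is isomorphic to $\mathtt{Min}(L)$ for all large samples of each regular language $L$.*

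**Proof.** Choose $N$ so that every two different strings of length at most $n$ appear as one of the first $N$ pairs of $P$. Let $k$ be the greatest length of a string in these $N$ pairs. On a sound automaton with more than $n$ states, Lemma 2 shows that Algorithm 2 returns at some $i\le N$. The states returned have depth at most $k$, so Theorem 3 applies. □

RPNI corresponds to listing the pairs $(v,w)$ with $v<w$ in length-lexicographic order, sorted first by $w$ and then by $v$. Its convergence is therefore a particular case.

### 4.5. Data-dependent algorithms

Vilar's second criterion is stated in terms of the part of an automaton that a sample visits. Let $B$ be an automaton that recognizes $L$, now allowed to be infinite. Form $B_X$ by keeping the states reached by $\hat X$, the transitions between them, and the labels of the states reached by $X$. This is the image of $B$ under the sampling functor of [7]. Let $\sigma_B(p)$ be a shortest string that reaches $p$ in $B$.

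**Theorem 5** ([7, Theorem 14])**.** *Suppose that for every regular $L$ there is a finite set $C$ such that*

$$G=\{(\sigma_B(p),\sigma_B(q)) \mid B \text{ recognizes } L,\ X\supseteq C,\ (p,q)=\mathtt{chooseMerge}(B_X)\}$$

*is finite. Then Algorithm 1 identifies DFAs in the limit.*

**Proof.** Let $A$ be a sound automaton in the run on a sample $X\supseteq C$. As $A$ is a quotient of the PTA, every string of $\hat X$ has a path in it, these strings reach all its states, and its labelled states are those reached by $X$.

At each missing transition of $A$, attach a new copy of the infinite tree $\Sigma^*$. Extend the morphism $A\to\mathtt{Min}(L)$ along these trees by following the transitions of $\mathtt{Min}(L)$, and give each state the label of its image. The resulting automaton $B$ recognizes $L$, and $B_X=A$.

No path returns from the new trees, so the states of $A$ have the same depth in $A$ and in $B$. Theorem 3 therefore applies with any $k$ that bounds the lengths of the strings in $G$. □

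In concrete cases, Theorem 3 is easier to use directly. Blue Fringe colours the initial state red and repeatedly colours red any successor of a red state that cannot be merged with a red state. It then merges a red state with a successor of a red state. In a sound automaton, the red states have different images in $\mathtt{Min}(L)$ by Lemma 1. There are thus at most $n$ of them, and they have depth less than $n$ because each is reached through red states. Taking $k=n$, we recover a result of [6,7].

**Corollary 6.** *Blue Fringe identifies DFAs in the limit, whatever score it uses to rank its candidates.*

### 4.6. The failure of EDSM

EDSM, in the version considered in [7], examines all possible merges and takes one with the highest score. The *state score*, used in [7], is the decrease in the number of states. We also treat the *label score* of [3], which is the decrease in the number of labelled states. A related negative result, for a greedy merging algorithm for transducers, appears in [9].

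The argument in [7, Section 5.8] takes as target the strings whose number of $a$'s is divisible by three. It extends a given sample with a long path of $a$'s, so that a wrong merge of $a^l$ and $a^{l+1}$, beyond the original sample, has a large state score. However, this merge leaves $l+1$ states of the path and changes nothing else, while the correct merge of $\lambda$ and $a^3$ leaves only three. For $l\geq3$ the correct merge has the higher score, contrary to the comparison made there.

We keep Vilar's idea of a long path, but start the path away from the root.

**Theorem 7.** *If $\Sigma$ has at least two letters, EDSM does not identify DFAs in the limit, with either score and any rule for breaking ties.*

**Proof.** Let $L=b^*a^*$ and let $C$ be any finite set of strings. Choose $l\ge1$ greater than all their lengths, write $t_i=b^la^i$, and put

$$X=C\cup\{t_0,\dots,t_m\}.$$

We call $t_0,\dots,t_m$ the *tail* of the PTA. All its states have label 1. The other states are strings shorter than $l$, and their number $c$ does not depend on $m$. Take $m>c$. We claim that EDSM first merges $t_0$ and $t_1$.

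Any two states $t_i$ and $t_j$ with $i<j$ can be merged. This folds the tail into $j$ states and changes nothing else, so both scores equal $m+1-j$. The maximum is $m$, attained only by $(t_0,t_1)$.

Now consider a merge of states $x$ and $y$ that are not both in the tail. Assume $|x|\le|y|$, so that $|x|<l$. Let $\rho(w)$ be the result of repeatedly replacing the prefix $y$ by $x$ in $w$, for as long as this is possible. The process ends, since each replacement shortens the string if $|x|<|y|$, and at most one takes place if $|x|=|y|$.

We have $\rho(x)=\rho(y)=x$. Also, $\rho(wz)=\rho(\rho(w)z)$, because the replacements made in $w$ are the first ones made in $wz$. Hence having the same value of $\rho$ is a congruence of the PTA that relates $x$ and $y$, and states with different values remain apart after the merge. There are three cases:

- If $y$ is not a prefix of $t_m$, then $\rho(t_i)=t_i$.
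- If $y$ is a prefix of $b^l$, then $\rho(t_i)=\rho(t_0)a^i$, because appending $a$'s cannot create the prefix $y$.
- If $y=t_j$ with $j\geq1$, then $\rho(t_i)=t_i$ for $i<j$. For $i\ge j$ we get $\rho(t_i)=xa^{i-j}$, which does not begin with $b^l$.

In each case, the $m+1$ labelled states of the tail remain apart. Both scores are then at most $c<m$, which proves the claim.

It follows that $b^l$ and $b^la$ reach the same state of the output. Since $b^lb\in L$ and $b^lab\notin L$, the output does not recognize $L$, however its missing transitions and labels are filled in.

Finally, start with $X_0=\emptyset$, and obtain $X_{j+1}$ by applying this construction to the set formed by $X_j$ and all strings of length at most $j$. This gives a presentation $X_1,X_2,\dots$ on which every answer is wrong. □

For the state score, two letters are necessary. Over one letter, the PTA is a path, and merging $a^i$ with $a^j$ for $i<j$ leaves $j$ states. If the path has more than $n$ states, Lemma 2 provides a merge with $j\le n$. EDSM therefore chooses such a merge, after which at most $n$ states remain, and Theorem 3 applies with $k=n$.

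## 5. Conclusions

The convergence of state merging for an arbitrary fixed order follows from two elementary facts: states with the same image in the target can be merged, and a sound hypothesis that is too large has two such states near its initial state. The resulting bound on depth also covers the data-dependent criterion of [7]. The example for EDSM shows how an algorithm can be misled when it has no such bound.

Like the theorems of [7], our statements assert that characteristic sets exist without bounding their size. The sets given by our proof can be much larger than the polynomial ones known for RPNI [2] and Blue Fringe [6]. It would be interesting to determine which orders $P$ admit characteristic sets of polynomial size.
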